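# Sorting in the El Farol Bar Problem: A Short Martingale Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Whitehead's (2008) sorting theorem for the El Farol bar problem. There are $N$ players with common payoffs $G>S>B\ge 0$ for an uncrowded bar, staying at home and a crowded bar, and the capacity satisfies $1\le C\le N-1$. The theorem states that Erev and Roth (1998) reinforcement learning, started from positive propensities, converges with probability one to a pure Nash equilibrium. The only outside result we use is the textbook convergence theorem and strong law for square-integrable martingales. The main step compares two players: if play converged to a mixed equilibrium, the squared gap between their strategies would tend to zero while eventually exceeding its own running average. The proof includes the boundary case $B=0$.

## 1 Introduction

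In Arthur's (1994) El Farol bar problem, a fixed group of people choose each week between staying at home and visiting a bar that is pleasant only when it is not crowded. Whitehead (2008, Theorem 1) found that reinforcement learning sorts such a group when its members have identical payoffs. In the limit, just enough people to fill the bar attend with probability one, and everyone else attends with probability zero.

Our contribution is a simpler proof of that theorem, under the same hypotheses. It differs from the original in three ways.

First, we work with the learning process itself. No differential equation is introduced, so no theorem is needed to transfer conclusions from one to the other.

Second, we exclude the unwanted limits by direct calculation, where the original proof quotes general non-convergence theorems. A telescoping sum disposes of limits that are not Nash equilibria. One quadratic expression in the states of two players disposes of all mixed equilibria, symmetric or not.

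Third, we allow a crowded evening to pay nothing. Whitehead's statement includes $B=0$, but his argument assumes that all payoffs are positive (see his Sections 4.1.1 and 4.1.3).

The intuition for the main step is as follows. Two players face the same crowd apart from each other. The one who attends more often therefore has the less frequent rival, and gains more from attending. At a mixed equilibrium, two players must attend with exactly the same probability. Chance keeps opening a gap between them, and reinforcement tends to widen it.

Section 2 reviews earlier work and identifies what we borrow. Section 3 sets out the model. Section 4 states and proves the main result, and Section 5 concludes. Two short calculations are placed in the appendices.

## 2 The El Farol Bar Problem

### 2.1 Individual Learning in the El Farol Framework

Arthur (1994) simulated agents who choose among forecasting rules, and Franke (2003) simulated reinforcement learners. Duffy and Hopkins (2005) proved sorting in market entry games with linear entry payoffs. Whitehead (2008) adapted their method to the threshold payoffs of the bar. These last two papers are the closest to ours. They remain the sources cited for almost sure sorting by Bou Dagher, Perepelitsa and Zatorska (2026), and we know of no later simplification.

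Whitehead approximates the process by $2N$ differential equations for strategies and step sizes, and obtains convergence from Benaïm (1999, Corollary 6.6). He then examines the Jacobian at the mixed equilibria and applies two non-convergence results of Hopkins and Posch (2005, Propositions 2 and 3). Most of the probabilistic difficulty lies inside these citations. In particular, the general theorems on avoiding unstable points rely on invariant manifolds and delicate escape estimates (Pemantle 1990, Brandière and Duflo 1996, Raimond and Tarrès 2023). We use none of these results.

### 2.2 The Martingale Approach

Several of our ingredients are known, and we reprove them in the form needed.

- The potential is Rosenthal's (1973); see also Monderer and Shapley (1996). Its use as a Lyapunov function follows Duffy and Hopkins (2005) and Whitehead (2008). Our Proposition 1 is a variant of Whitehead's Propositions 2–4.
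- Treating such a function directly as an approximate submartingale is familiar from other reinforcement models (Hu, Skyrms and Tarrès 2011, Kious and Tarrès 2016).
- Comparing the growth of two urn weights by martingales, as in Lemma 1, is a standard device. Related arguments appear in Tarrès (2004) and Beggs (2005).
- Detecting instability with a difference of squares goes back to Lyapunov and Chetaev. Using noise to raise a squared distance is part of Pemantle's (1990) argument.

What we have not seen elsewhere is the argument of Section 4.2. It reduces the problem to two players and compares their gap with its running average.

## 3 A Model of the El Farol Bar Problem

### 3.1 The El Farol Stage Game

Fix integers $N$ and $C$ with $1\le C\le N-1$, and payoffs $G>S>B\ge0$. Each player $i\in\{1,\dots,N\}$ either attends ($\delta^i=1$) or stays at home ($\delta^i=0$). Write $m$ for total attendance, $m^{-i}$ for attendance without counting $i$, and $m^{-ij}$ for attendance without counting $i$ or $j$.

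**Definition 1** *In the El Farol stage game, player $i$ receives*

$$\pi^i=\begin{cases}G&\text{if }\delta^i=1\text{ and }m^{-i}<C,\\ B&\text{if }\delta^i=1\text{ and }m^{-i}\ge C,\\ S&\text{if }\delta^i=0.\end{cases}$$

A strategy profile $y\in[0,1]^N$ lists the probabilities of attending. Let $\Pr_y$ and $E_y$ refer to independent actions with these probabilities. Player $i$'s expected gain from attending rather than staying at home is the polynomial

$$d^i(y)=B-S+(G-B)\Pr\nolimits_y(m^{-i}<C). \tag{1}$$

Her expected payoff is $r^i(y)=S+y^id^i(y)\ge0$.

Two identities drive the proof. For $i\neq j$ we have $\Pr_y(m^{-i}<C)=\Pr_y(m^{-ij}<C)-y^j\Pr_y(m^{-ij}=C-1)$. Subtracting the same equation with $i$ and $j$ exchanged gives

$$d^i(y)-d^j(y)=K^{ij}(y)\,(y^i-y^j),\qquad K^{ij}(y)=(G-B)\Pr\nolimits_y(m^{-ij}=C-1). \tag{2}$$

Next, define the potential $P(y)=E_y[(B-S)m+(G-B)\min(m,C)]$. It is a polynomial, affine in each $y^i$. Comparing its values at $y^i=1$ and $y^i=0$ gives

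$$\partial P/\partial y^i=d^i. \tag{3}$$

#### 3.1.1 Nash Equilibria and Fixed Points

A profile $y$ is a Nash equilibrium when $y^i=1$ for every player with $d^i(y)>0$, and $y^i=0$ for every player with $d^i(y)<0$. The set $\bar Y_P$ of pure Nash equilibria consists of the pure profiles in which exactly $C$ players attend.

Call $y$ a *fixed point* if $y^i(1-y^i)d^i(y)=0$ for all $i$. Every Nash equilibrium is a fixed point. Say that player $i$ *mixes* if $0<y^i<1$.

**Proposition 1** *There are finitely many fixed points. At a fixed point $y$ that is not pure, at least two players mix, and any two mixing players $i\ne j$ satisfy $y^i=y^j$ and $K^{ij}(y)>0$.*

**Proof** See Appendix A. ∎

### 3.2 Erev and Roth (1998) Reinforcement Learning

The stage game is played in periods $t=0,1,2,\dots$. Player $i$ holds propensities $q^i_t(0)$ and $q^i_t(1)$, whose initial values are arbitrary positive numbers. Given the past, the players act independently, and $i$ attends with probability

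$$y^i_t=\frac{q^i_t(1)}{Q^i_t},\qquad Q^i_t=q^i_t(0)+q^i_t(1). \tag{4}$$

She then adds her realised payoff to the propensity of the action she took:

$$q^i_{t+1}(\delta)=q^i_t(\delta)+\pi^i_t\,\mathbf 1\{\delta^i_t=\delta\}. \tag{5}$$

In particular, $Q^i_t\le Q^i_0+Gt$.

### 3.3 Expected Strategy Adjustment

Write $E_t$ for expectation given the actions before period $t$, and $\Delta X_t=X_{t+1}-X_t$. There are finitely many histories of each length, so every function of such a history is bounded. Put

$$f^i_t=\frac{y^i_t(1-y^i_t)\,d^i(y_t)}{Q^i_t},\qquad f_t=(f^1_t,\dots,f^N_t).$$

**Proposition 2** *Under (4) and (5),*

$$\Delta y^i_t=\frac{(\delta^i_t-y^i_t)\pi^i_t}{Q^i_t+\pi^i_t},\qquad |\Delta y^i_t|\le\frac{G}{Q^i_t},\qquad \left|E_t\Delta y^i_t-f^i_t\right|\le\frac{G^2}{(Q^i_t)^2}. \tag{6}$$

**Proof** See Appendix B. ∎

## 4 Long-run Behaviour in the El Farol Game

**Theorem 1 (Main Result; Whitehead 2008)** *Let $1\le C\le N-1$ and $G>S>B\ge0$. If all players start with positive propensities and learn by (4) and (5), then*

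$$\Pr\left\{\lim_{t\to\infty}y_t\text{ exists and lies in }\bar Y_P\right\}=1.$$

The proof has two stages. The first shows that play converges to a Nash equilibrium, and the second shows that nobody mixes in the limit. Both rest on the following standard fact.

**Theorem 2 (Williams (1991, Sections 12.13–12.14))** *Let $X_t$ be an adapted, square-integrable real process, and set*

$$M_t=X_t-X_0-\sum_{s<t}E_s\Delta X_s,\qquad V_t=\sum_{s<t}E_s\left[(\Delta X_s)^2\right].$$

*With probability one, $M_t$ has a finite limit if $V_\infty<\infty$, and $M_t=o(V_t)$ if $V_\infty=\infty$.*

The usual statement has the sum of conditional variances in place of $V_t$. That sum is at most $V_t$, so this version follows.

Since $|\Delta Q^i_t|\le G$, a first consequence is that, with probability one,

$$Q^i_t=\sum_{s<t}r^i(y_s)+o(t). \tag{7}$$

### 4.1 Proof of Main Result: First Stage

#### 4.1.1 The Growth of Propensities

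**Lemma 1** *For each $i$ we have $E\sum_t(Q^i_t)^{-2}<\infty$. Moreover, with probability one,*

$$\log\frac{y^i_t}{1-y^i_t}-\sum_{s<t}\frac{d^i(y_s)}{Q^i_s}\quad\text{has a finite limit.} \tag{8}$$

**Proof** Drop the index $i$. Let $q_t$ be either propensity, and let $x_t=\Delta q_t/q_t\in[0,G/q_0]$. Then

$$x_t^2=\Delta q_t\,(1+x_t)\left(\frac1{q_t}-\frac1{q_{t+1}}\right)\le G\left(1+\frac G{q_0}\right)\left(\frac1{q_t}-\frac1{q_{t+1}}\right).$$

The right side telescopes, so $\sum_tx_t^2$ is bounded by a non-random constant. For the propensity to stay at home, $E_t[x_t^2]=S^2/(q_tQ_t)\ge S^2/Q_t^2$. Taking expectations and summing proves the first claim.

For either propensity, $\sum_tE_t[x_t^2]$ has finite mean. By Theorem 2, $\sum_t(x_t-E_tx_t)$ converges with probability one. Since $|\Delta\log q_t-x_t|\le x_t^2$, so does $\log q_t-\sum_{s<t}E_sx_s$. Now $E_sx_s$ equals $(S+d(y_s))/Q_s$ for attending and $S/Q_s$ for staying at home. Subtraction gives (8). ∎

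#### 4.1.2 The Growth of the Potential

Let $g_t=\sum_if^i_t\,d^i(y_t)$. Every term of this sum is non-negative.

**Lemma 2** *With probability one, $\sum_tg_t<\infty$, the sequence $y_t-\sum_{s<t}f_s$ converges, and $\Delta y_t\to0$.*

**Proof** By Taylor's formula, (3) and (6), there is a non-random constant $c$ such that

$$g_t\le E_t\left[P(y_{t+1})-P(y_t)\right]+c\sum_i(Q^i_t)^{-2}.$$

Take expectations and sum over $t$. Since $P$ is bounded on $[0,1]^N$, Lemma 1 gives $E\sum_tg_t<\infty$.

By (6) and Lemma 1, the sequences $(\Delta y^i_t)^2$, $E_t[(\Delta y^i_t)^2]$ and $|E_t\Delta y^i_t-f^i_t|$ are summable with probability one. The first gives $\Delta y_t\to0$. The other two, with Theorem 2, give the convergence of $y_t-\sum_{s<t}f_s$. ∎

#### 4.1.3 Positive Convergence Result

**Proposition 3** *With probability one, $y_t$ converges to a Nash equilibrium.*

**Proof** Fix a path on which (7), (8) and the conclusions of Lemma 2 hold. Suppose that $y_t$ does not converge. We claim:

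$(*)$ No limit point $z$ of $(y_t)$ has a neighbourhood such that $|f_t|=O(g_t)$ along the periods in which $y_t$ lies in it.

Indeed, for every small $\eta>0$, the path travels infinitely often from within distance $\eta$ of $z$ to beyond distance $2\eta$. End each trip at its first exit from the larger ball. Since $y_t-\sum_{s<t}f_s$ converges, the sum of $|f_t|$ over each late trip is at least $\eta/2$. Hence $|f_t|$ is not summable over the periods with $|y_t-z|\le2\eta$. But $g_t$ is summable, which proves $(*)$.

We apply $(*)$ twice. First, $r^i(z)>0$ for every player $i$ and limit point $z$. (This is automatic if $B>0$.) Otherwise $z^i=1$ and $\Pr_z(m^{-i}<C)=0$, so at least $C+1$ players attend with certainty at $z$. Then $d^k(z)=B-S\ne0$ for every $k$. Since $g_t=\sum_k|f^k_t|\,|d^k(y_t)|$, this contradicts $(*)$. By compactness, $\liminf_t r^i(y_t)>0$. So (7) gives $1/Q^i_t=O(1/t)$ for all $i$, and therefore $|f_t|=O(1/t)$.

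Second, every limit point $z$ is a fixed point. Otherwise $y^i(1-y^i)d^i(y)^2$ is bounded away from zero near $z$ for some $i$. As $Q^i_t\le Q^i_0+Gt$, we then have $1/t=O(g_t)$ while $y_t$ is near $z$. This again contradicts $(*)$.

By Proposition 1, there are thus only finitely many limit points. A bounded sequence with finitely many limit points and steps tending to zero converges, contrary to our supposition.

Hence $y_t$ has a limit $\bar y$. Since $\sum_t1/Q^i_t=\infty$, (8) forces $\bar y^i=1$ when $d^i(\bar y)>0$ and $\bar y^i=0$ when $d^i(\bar y)<0$. So $\bar y$ is a Nash equilibrium. ∎

### 4.2 Proof of Main Result: Second Stage

#### 4.2.1 Comparing Two Players

For players $i\ne j$, define the gaps in strategy and in average reinforcement,

$$w_t=y^i_t-y^j_t,\qquad h_t=\frac{Q^i_t-Q^j_t}{t}\quad(t\ge1).$$

For rational $\varepsilon>0$, let $U_0=0$ and

$$U_t=t\,w_t^2-\sum_{s=0}^{t-1}w_s^2-\varepsilon\,t\,h_t^2\qquad(t\ge1).$$

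Whenever $U_t>0$, the squared gap $w_t^2$ exceeds its running average. The last term of $U_t$ will absorb the effect of the two players' unequal step sizes.

For $t\ge1$, writing $D_t=\pi^i_t-\pi^j_t$ and using $(t+1)h_{t+1}=th_t+D_t$, we have

$$\Delta U_t=(t+1)\,\Delta(w_t^2)-\varepsilon\,\Delta(th_t^2),\qquad \Delta(th_t^2)=\frac t{t+1}\left(2h_tD_t-h_t^2+\frac{D_t^2}t\right). \tag{9}$$

#### 4.2.2 Negative Convergence Result

**Proposition 4** *The probability that $y_t$ converges to a fixed point that is not pure is zero.*

**Proof** There are countably many triples $(i,j,\varepsilon)$. After discarding a null set, we may therefore assume that (7) holds and that the conclusion of Theorem 2 holds for all the processes $U_t$ at once. This allows us to choose the triple after seeing the path.

Suppose that on a remaining path $y_t\to\bar y$, a fixed point that is not pure. Proposition 1 supplies players $i\ne j$ with

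$$\bar y^i=\bar y^j=p\in(0,1),\qquad d^i(\bar y)=d^j(\bar y)=0,\qquad K^{ij}(\bar y)>0.$$

By (7), both $Q^i_t/t$ and $Q^j_t/t$ tend to $S$. Thus $w_t\to0$ and $h_t\to0$. Put

$$\rho_t=w_t^2+h_t^2+\frac1t .$$

All estimates below are along this path, and their constants may depend on it.

*Step 1: the gap in strategies.* For $k=i,j$, write $tf^k_t=\beta^k_t\,d^k(y_t)$, where $\beta^k_t=y^k_t(1-y^k_t)/(Q^k_t/t)$. The map $(u,v)\mapsto u(1-u)/v$ is Lipschitz near $(p,S)$, so $\beta^i_t-\beta^j_t=O(|w_t|+|h_t|)$. By (2), (6) and $d^j(y_t)\to0$,

$$\begin{aligned}t\,E_t\Delta w_t&=\beta^i_tK^{ij}(y_t)\,w_t+(\beta^i_t-\beta^j_t)\,d^j(y_t)+O(1/t)\\&=\kappa w_t+o(|w_t|+|h_t|)+O(1/t),\end{aligned}$$

where $\kappa=p(1-p)K^{ij}(\bar y)/S>0$.

With conditional probability tending to $p(1-p)$, player $i$ attends and player $j$ stays at home. In that event (6) gives $\Delta y^i_t\ge0$ and $t\,\Delta y^j_t=-p+o(1)$. Hence

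$$t^2E_t\left[(\Delta w_t)^2\right]\ge\sigma-o(1),\qquad\sigma=p^3(1-p)>0.$$

Now $\Delta(w_t^2)=2w_t\Delta w_t+(\Delta w_t)^2$ and $w_t/t=o(1/t)$. The two estimates therefore combine to give

$$(t+1)\,E_t\Delta(w_t^2)\ge2\kappa w_t^2+\frac\sigma t-o(\rho_t). \tag{10}$$

*Step 2: the gap in reinforcement.* By (2) again,

$$E_tD_t=y^i_td^i(y_t)-y^j_td^j(y_t)=\left(y^i_tK^{ij}(y_t)+d^j(y_t)\right)w_t.$$

So $|E_tD_t|\le2G|w_t|$, and also $|D_t|\le G$. Insert these bounds in (9), and use $4G|h_tw_t|\le8G^2w_t^2+h_t^2/2$ and $\frac12\le\frac t{t+1}\le1$. This gives

$$E_t\Delta(th_t^2)\le8G^2w_t^2+\frac{G^2}t-\frac{h_t^2}4. \tag{11}$$

*Step 3: the contradiction.* By (9), (10) and (11),

$$E_t\Delta U_t\ge(2\kappa-8\varepsilon G^2)\,w_t^2+\frac\varepsilon4\,h_t^2+\frac{\sigma-\varepsilon G^2}t-o(\rho_t).$$

Choose a rational $\varepsilon>0$ that makes all three coefficients positive. Then $E_t\Delta U_t\ge c\rho_t$ for some $c>0$ and all large $t$.

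By (6) and (9), $|\Delta U_t|=O(|w_t|+|h_t|+1/t)$ uniformly over the possible actions in period $t$. Hence $E_t[(\Delta U_t)^2]=O(\rho_t)$. Since $\sum_t\rho_t\ge\sum_t1/t=\infty$, either case of Theorem 2 yields

$$U_t\ge(c-o(1))\sum_{1\le s<t}\rho_s\longrightarrow\infty.$$

For all large $t$, therefore, $w_t^2$ exceeds $A_t=\frac1t\sum_{s<t}w_s^2$, and

$$A_{t+1}-A_t=\frac{w_t^2-A_t}{t+1}>0.$$

A non-negative sequence that is eventually strictly increasing cannot tend to zero. Yet $w_t\to0$ implies $A_t\to0$. This is a contradiction. ∎

### 4.3 Proof of Main Result: Concluding Stage

**Proof of Theorem 1** By Proposition 3, with probability one $y_t$ converges to a Nash equilibrium, which is a fixed point. By Proposition 4, with probability one this limit is pure. ∎

## 5 Conclusion

Sorting in the El Farol game follows from two identities and the basic limit theorem for square-integrable martingales. The potential identity (3) makes play settle down. The two-player identity (2) prevents it from settling where anyone mixes.

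The second identity is what makes general non-convergence theory unnecessary. Up to a negligible remainder, it bounds the errors in the motion of the two gaps by the gaps themselves, however slowly the other players converge. It depends on the players having the same payoffs, as they do in Theorem 1, and we make no claim about heterogeneous payoffs.

## References

ARTHUR, W. B. (1994): "Inductive Reasoning and Bounded Rationality," *American Economic Review*, 84(2), 406–411.

BEGGS, A. W. (2005): "On the Convergence of Reinforcement Learning," *Journal of Economic Theory*, 122, 1–36.

BENAÏM, M. (1999): "Dynamics of Stochastic Approximation Algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709. Springer.

BOU DAGHER, E., M. PEREPELITSA, AND E. ZATORSKA (2026): "On a PDE Model for Learning in Stochastic Market Entry Games," arXiv:2603.06514.

BRANDIÈRE, O., AND M. DUFLO (1996): "Les algorithmes stochastiques contournent-ils les pièges?" *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 32, 395–427.

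DUFFY, J., AND E. HOPKINS (2005): "Learning, Information, and Sorting in Market Entry Games: Theory and Evidence," *Games and Economic Behavior*, 51, 31–62.

EREV, I., AND A. E. ROTH (1998): "Predicting How People Play Games: Reinforcement Learning in Experimental Games with Unique, Mixed Strategy Equilibria," *American Economic Review*, 88(4), 848–881.

FRANKE, R. (2003): "Reinforcement Learning in the El Farol Model," *Journal of Economic Behavior and Organization*, 51, 367–388.

HOPKINS, E., AND M. POSCH (2005): "Attainability of Boundary Points under Reinforcement Learning," *Games and Economic Behavior*, 53, 110–125.

HU, Y., B. SKYRMS, AND P. TARRÈS (2011): "Reinforcement Learning in Signaling Game," arXiv:1103.5818.

KIOUS, D., AND P. TARRÈS (2016): "Reinforcement Learning in Social Networks," arXiv:1601.00667.

MONDERER, D., AND L. S. SHAPLEY (1996): "Potential Games," *Games and Economic Behavior*, 14, 124–143.

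PEMANTLE, R. (1990): "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Annals of Probability*, 18, 698–712.

RAIMOND, O., AND P. TARRÈS (2023): "Non-convergence to Unstable Equilibriums for Continuous-Time and Discrete-Time Stochastic Processes," arXiv:2311.02978.

ROSENTHAL, R. W. (1973): "A Class of Games Possessing Pure-Strategy Nash Equilibria," *International Journal of Game Theory*, 2, 65–67.

TARRÈS, P. (2004): "Vertex-Reinforced Random Walk on $\mathbb Z$ Eventually Gets Stuck on Five Points," *Annals of Probability*, 32, 2650–2701.

WHITEHEAD, D. (2008): "The El Farol Bar Problem Revisited: Reinforcement Learning in a Potential Game," Edinburgh School of Economics Discussion Paper 186.

WILLIAMS, D. (1991): *Probability with Martingales*. Cambridge University Press.

## A First Appendix

### A.1 Proof of Proposition 1

Suppose that $j$ mixes at a fixed point $y$. Then $d^j(y)=0$, so (1) gives

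$$\Pr\nolimits_y(m^{-j}<C)=\frac{S-B}{G-B}\in(0,1).$$

Thus $m^{-j}$ is not constant, and some other player mixes. Let $i$ be any such player.

Since $m^{-j}-1\le m^{-ij}\le m^{-j}$, each of the events $m^{-ij}\le C-1$ and $m^{-ij}\ge C-1$ has positive probability. The possible values of a sum of independent zero-one variables are consecutive integers. So $C-1$ is a possible value of $m^{-ij}$, which means that $K^{ij}(y)>0$. As $d^i(y)=d^j(y)=0$, (2) gives $y^i=y^j$.

For finiteness, specify which players use $0$, which use $1$ and which mix. There are finitely many specifications, and one in which nobody mixes determines $y$. If some $j$ mixes, then $d^j$ becomes a polynomial in the common mixing probability $p$, and $p$ must be a root. This polynomial is not identically zero, because its value at $p=0$ is $G-S$ or $B-S$. It therefore has finitely many roots. ∎

## B Second Appendix

### B.1 Proof of Proposition 2

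Drop the indices $i$ and $t$. By (4) and (5), the next strategy is $(yQ+\delta\pi)/(Q+\pi)$. Subtracting $y$ gives the formula for $\Delta y$, and $0\le\pi\le G$ gives the first bound.

Replacing the denominator $Q+\pi$ in that formula by $Q$ changes its value by at most $G^2/Q^2$. Finally,

$$E_t[(\delta-y)\pi]=y(1-y)(S+d)-(1-y)yS=y(1-y)d,$$

which gives the second bound. ∎
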